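# Spherical separation with a fixed center: a short proof of optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Astorino and Gaudioso reduced the separation of two finite sets, of $m$ and $k$ points, by a sphere with given center to a linear program. They stated that a sorting algorithm solves its dual for every penalty $C>1/m$. We give a short proof, in which one change of variables shows that the algorithm places a fixed total weight on the largest entries of a single list.

The algorithm printed in their report needs two corrections. We prove the theorem for the corrected algorithm, for all $C>1/m$ and with ties allowed, and we show that the two algorithms agree on every input on which the printed one is right. The proof also identifies an optimal squared radius as an order statistic, which can be found in $O(m+k)$ time once the squared distances from the center are known.

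**Keywords:** Classification, Spherical Separation, Continuous Knapsack, Kernel Methods.

## 1 Introduction

A binary classifier can be built from a surface that keeps two sets of training points on opposite sides, as far as the data permit. The computation of such surfaces by mathematical programming goes back to Mangasarian [8] and Rosen [10]. Tax and Duin [11] used spheres, with a penalty on the points left outside, to describe a data set.

Astorino and Gaudioso [2] considered the separation of two sets by a sphere whose center is chosen in advance. Their main result [2, Theorem 4.1] asserts that a scan of the two sorted lists of squared distances solves the dual of the resulting linear program, provided $C>1/m$. The approach was later published in [3] and extended to an infinitely far center in [1]. We have seen only the abstracts of these two articles, so our comments on the algorithm and its proof refer to the report [2].

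The proof in [2] constructs a primal solution with $m+k+1$ components, by two sets of formulas according to which dual variable is basic. It then checks complementary slackness, the signs of the components and the primal constraints. It is written for $C\le1$, and the case $C>1$, which has its own algorithm, is left as analogous.

Our proof consists of one substitution, one observation on the order of the distances and one inequality. It needs no primal solution, no basic solutions and no duality theorem, and it treats all exits of the algorithm and both ranges of $C$ together.

The theorem cannot be proved literally as printed. One exit of the algorithm in [2] has a wrong index when $C>1$ and returns an infeasible point. Another exit stops too early and is never optimal. We correct both and leave every other output unchanged. Thus we prove the printed statement on every input for which it is true, and the corrected statement with no added hypothesis.

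The tools are classical. The greedy rule for the continuous knapsack problem is due to Dantzig [6], and our final inequality is its standard justification. Solving that problem by selection instead of sorting appears in Balas and Zemel [4]. Replacing a bounded variable by its complement is a routine device of linear programming. In classification, the closest idea we know is that of Lyu and Ying [7]. Using a formula of Ogryczak and Tamir [9], they minimize a two-class hinge loss at an order statistic of the pooled scores. Their loss is, up to a factor, the function $g$ in (1) below without the term $z$. Our contribution is to recognize the algorithm of [2] as the greedy rule, and to obtain from this the short proof and the corrections.

Section 2 recalls the problem. Section 3 contains the algorithm and the proof, and section 4 compares the algorithm with the printed one. Kernels are discussed in section 5, and two examples are given in section 6.

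We write $\|\cdot\|$ for the Euclidean norm, $v^Tw$ for the inner product, and $t_+$ for $\max\{t,0\}$.

## 2 The problem

Let $\mathcal A=\{a_1,\dots,a_m\}$ and $\mathcal B=\{b_1,\dots,b_k\}$ be nonempty subsets of $\mathbb R^n$, and let $x_0$ be the given center. Put $c_i=\|a_i-x_0\|^2$ and $d_l=\|b_l-x_0\|^2$, with the points numbered so that

$$c_1\ge\dots\ge c_m\ge0,\qquad 0\le d_1\le\dots\le d_k .$$

The sphere should contain $\mathcal A$ and exclude $\mathcal B$. With its slack variables eliminated, the model of [2] chooses the squared radius $z\ge0$ so as to minimize

$$g(z)=z+C\sum_{i=1}^m(c_i-z)_+ +C\sum_{l=1}^k(z-d_l)_+ . \tag{1}$$

As in [2, section 4], we assume throughout that $C>1/m$. The theorem concerns the dual problem, numbered (11) in [2]:

$$\begin{array}{ll}
\max\limits_{\alpha,\beta} & f(\alpha,\beta)=\sum\limits_{i=1}^m c_i\alpha_i-\sum\limits_{l=1}^k d_l\beta_l\\[2ex]
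\text{s.t.} & \sum\limits_{i=1}^m\alpha_i-\sum\limits_{l=1}^k\beta_l=1,\qquad \alpha\in[0,C]^m,\quad \beta\in[0,C]^k .
\end{array} \tag{2}$$

## 3 The Algorithm

The corrected algorithm has a single form for all $C>1/m$.

**Algorithm 1**

**Initialization.** Set $r=\lfloor 1/C\rfloor$, $\theta=1-rC$ and $\bar p=\min\{k,m-r\}$. *(Remark: $r<m$ and $0\le\theta<C$.)*

**Step 1.** Let $s$ be the largest $j\in\{1,\dots,\bar p\}$ with $c_{r+j}>d_j$, or $s=0$ if there is none. Set $\alpha_i=C$ for $i\le r+s$ and $\beta_l=C$ for $l\le s$. Set all other variables to zero.

**Step 2.** Choose the larger of $c_{r+s+1}$ and $d_s$, preferring the first in a tie and ignoring a term whose index is out of range. Call it $\bar z$. If $c_{r+s+1}$ is chosen, increase $\alpha_{r+s+1}$ by $\theta$. Otherwise decrease $\beta_s$ by $\theta$. *(Remark: at least one of the two terms exists, since $r+s+1\le m$ when $s=0$.)*

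**Theorem 3.1** *For every $C>1/m$, the output $(\bar\alpha,\bar\beta)$ of Algorithm 1 is an optimal solution of (2).*

**Proof** Regard $\alpha_i$ as a weight on $c_i$, and $C-\beta_l$ as a weight on $d_l$. That is, put

$$v=(c_1,\dots,c_m,d_1,\dots,d_k),\qquad w=(\alpha_1,\dots,\alpha_m,C-\beta_1,\dots,C-\beta_k).$$

Then $f=v^Tw-C\sum_l d_l$. So (2) asks to maximize $v^Tw$ over weights $w_j\in[0,C]$ with the fixed total $1+kC=(r+k)C+\theta$.

Step 1 gives weight $C$ to the $r+k$ entries of the list $H$ below, and weight $0$ to those of $L$:

$$H=(c_1,\dots,c_{r+s},\ d_{s+1},\dots,d_k),\qquad L=(c_{r+s+1},\dots,c_m,\ d_1,\dots,d_s).$$

No entry of $L$ exceeds an entry of $H$. Indeed, by the sorting we need only $d_s\le c_{r+s}$ when $s>0$ and $c_{r+s+1}\le d_{s+1}$ when $s<\bar p$, and both hold by the choice of $s$.

Step 2 gives the remaining weight $\theta$ to a largest entry $\bar z$ of $L$. Hence the final weight vector $\bar w$ is feasible, with $\bar w_j=C$ whenever $v_j>\bar z$ and $\bar w_j=0$ whenever $v_j<\bar z$. Any feasible $w$ has the same total as $\bar w$, so

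$$v^T\bar w-v^Tw=\sum_{j=1}^{m+k}(v_j-\bar z)(\bar w_j-w_j)\ge0,$$

each term being nonnegative. $\square$

The theorem is now proved. The same weights also give the radius of the sphere.

**Proposition 3.2** *For $C>1/m$, the number $\bar z$ is the $(m-r)$-th smallest of $c_1,\dots,c_m,d_1,\dots,d_k$, counted with multiplicity. It minimizes $g$, and $g(\bar z)=f(\bar\alpha,\bar\beta)$.*

**Proof** The list $L$ consists of $m-r$ smallest entries of $v$, and $\bar z\ge0$ is its maximum. As in [7], we use the identity $(z-d_l)_+=(d_l-z)_++z-d_l$. Together with $\sum_j\bar w_j=1+kC$, it gives

$$g(z)-f(\bar\alpha,\bar\beta)=\sum_{j=1}^{m+k}\big[\,C(v_j-z)_+-\bar w_j(v_j-z)\,\big].$$

Each bracket is nonnegative because $0\le\bar w_j\le C$, and each vanishes at $z=\bar z$. $\square$

A new point $x$ is then assigned to $\mathcal A$ if $\|x-x_0\|^2<\bar z$, and to $\mathcal B$ if $\|x-x_0\|^2>\bar z$.

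**Remark.** Algorithm 1 takes $O(m+k)$ time after sorting, as does the algorithm of [2]. The sorting can be avoided. An entry of prescribed rank among $N$ numbers can be found in $O(N)$ worst-case time [5], so $\bar z$ is obtained from the unsorted squared distances in $O(m+k)$ time. Now give weight $C$ to the entries above $\bar z$ and weight $0$ to those below it. Share the rest of the total equally among the entries equal to $\bar z$. This only averages $\bar w$ over entries of equal value, so it yields an optimal solution of (2) within the same time bound.

**Remark.** For all $C>1$ we have $r=0$, so $\bar z$ is the $m$-th smallest squared distance, whatever the value of $C$.

## 4 The original algorithm

We now determine the exact relation between Theorem 3.1 and the statement printed in [2]. Since $r=0$ and $\theta=1$ when $C>1$, both cases of the printed algorithm fit in one table. In it, $C^{[j]}$ stands for $j$ consecutive components equal to $C$, and trailing zeros are omitted. Exits (c) and (d) are reached only when (a) and (b) do not apply. In that case $p^*\in\{2,\dots,\bar p\}$ is the first index $j$ with $c_{r+j}\le d_j$.

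| Exit | Condition | $\alpha$ | $\beta$ |
|---|---|---|---|
| (a) | $c_{r+1}\le d_1$ | $(C^{[r]},\theta)$ | $0$ |
| (b) | $c_{r+j}>d_j$ for $j=1,\dots,\bar p$ | $(C^{[r+\bar p-1]},\theta)$ | $(C^{[\bar p-1]})$ |
| (c) | $c_{r+p^*}\ge d_{p^*-1}$ | $(C^{[r+p^*-1]},\theta)$ | $(C^{[p^*-1]})$ |
| (d), $C\le1$ | $c_{r+p^*}<d_{p^*-1}$ | $(C^{[r+p^*-1]})$ | $(C^{[p^*-2]},C-\theta)$ |
| (d), $C>1$ | $c_{p^*}<d_{p^*-1}$ | $(C^{[p^*]})$ | $(C^{[p^*-2]},C-1)$ |

**Proposition 4.1** *Let $C>1/m$. The output of the algorithm printed in [2] has the following properties:*

*i) at exits (a) and (c), and at exit (d) with $C\le1$, it equals the output of Algorithm 1 and is therefore optimal;*

*ii) at exit (d) with $C>1$ it is infeasible, and it becomes the output of Algorithm 1 when $C^{[p^*]}$ is replaced by $C^{[p^*-1]}$;*

*iii) at exit (b) it is feasible but not optimal.*

**Proof** The differences $c_{r+j}-d_j$ are nonincreasing in $j$. Hence $s=0$ at exit (a), and $s=p^*-1$ at exits (c) and (d). Step 2 chooses $c_{r+s+1}$ at exits (a) and (c), and $d_s$ at exit (d). The equalities in i) and ii) can now be read from the table. The last row, as printed, has $\sum_i\alpha_i-\sum_l\beta_l=1+C$, so it is infeasible.

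At exit (b) the bounds hold and $\sum_i\alpha_i-\sum_l\beta_l=rC+\theta=1$. Here $\alpha_{r+\bar p}=\theta$ and $\beta_{\bar p}=0$. Increasing both by $C-\theta$ preserves feasibility and increases $f$ by $(C-\theta)(c_{r+\bar p}-d_{\bar p})>0$. $\square$

**Remark.** Case ii) is evidently a misprint. Case iii) reflects a gap in the last step of the proof in [2]. The primal point built there has $z=c_{r+\bar p}$ and slack $\mu_{\bar p}=0$, so it violates the constraint $d_{\bar p}-z+\mu_{\bar p}\ge0$. In Algorithm 1 this exit is the case $s=\bar p$, which needs no separate treatment.

## 5 Using the kernels

The arguments above depend on the points only through the nonnegative numbers $c_i$ and $d_l$. They therefore cover the kernel model of [2, section 5]. Suppose that $K(x,y)=\phi(x)^T\phi(y)$ for a feature map $\phi$, and that the center is $\sum_{h=1}^q\lambda_h\phi(x_h)$ for given points $x_h$ and coefficients $\lambda_h$. This includes the image of a single point and the barycenter of $\phi(\mathcal A)$. The squared distance of $\phi(x)$ from the center is

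$$D(x)=K(x,x)-2\sum_{h=1}^q\lambda_hK(x,x_h)+\sum_{h,t=1}^q\lambda_h\lambda_tK(x_h,x_t).$$

For $C>1/m$, the results of sections 3 and 4 hold with $c_i=D(a_i)$ and $d_l=D(b_l)$. The cost of computing these numbers is additional to the time bounds stated above.

## 6 Numerical examples

Both examples have $n=1$, $x_0=0$ and $C=2$, so that $r=0$ and $\theta=1$. Both satisfy all the assumptions of [2].

*Exit (b).* Let $\mathcal A=\{-6,4,2\}$, whose barycenter is $x_0$, and let $\mathcal B=\{1\}$. Then $c=(36,16,4)$ and $d=(1)$. The printed algorithm returns $\alpha=(1,0,0)$ and $\beta=(0)$, with $f=36$. Its squared radius is $36$, and $g(36)=106$. Algorithm 1 returns $\alpha=(2,1,0)$, $\beta=(2)$ and $\bar z=16$, with $f=g(16)=86$. So the correction can change the sphere as well as the dual variables.

*Exit (d).* Let $\mathcal A=\{3,1\}$ and $\mathcal B=\{2,4\}$. Then $c=(9,1)$ and $d=(4,16)$. The printed algorithm returns $\alpha=(2,2)$ and $\beta=(1,0)$, for which $\sum_i\alpha_i-\sum_l\beta_l=3$. Algorithm 1 returns $\alpha=(2,0)$, $\beta=(1,0)$ and $\bar z=4$, with $f=g(4)=14$.
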